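# How many particles does the central limit theorem for conditional Sequential Monte Carlo need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Sequential Monte Carlo (cSMC) is stable when the number of particles $N$ grows linearly with the time horizon $n$. For fixed $n$ it obeys the same central limit theorem (CLT) as standard SMC, whatever the reference path. We determine how far this CLT extends when $n$ grows, for strongly mixing models and for path functionals with bounded differences $1/n$, such as time averages. On bounded intervals, the characteristic function of the normalised error is within $O(\sqrt{n/N})$ of that of a Gaussian plus an independent, explicit compound Poisson variable. When $N/n\to\infty$, this gives a necessary and sufficient condition for the CLT. In that regime, if the value of the functional at the reference path stays away from its mean, the CLT holds if and only if $N/n^2\to\infty$. For such paths and $n\ll N=O(n^2)$, no centring or scaling gives a normal limit. In contrast, $N\gg n$ suffices if the reference path is drawn from the target, or if its descendants are discarded.

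## 1 Introduction

The particle Gibbs sampler of Andrieu, Doucet and Holenstein [1] updates the hidden trajectory of a state space model by running a particle filter in which one path, the reference, is held fixed. This conditional Sequential Monte Carlo (cSMC) step produces $N$ new paths. One of them becomes the next reference, but all of them can be used to estimate smoothing expectations.

The Markov kernel defined by cSMC is well understood. Chopin and Singh [7] proved uniform ergodicity by coupling. Andrieu, Lee and Vihola [2] and Lindsten, Douc and Moulines [13] showed that, under mixing assumptions, taking $N$ proportional to the horizon $n$ keeps the rate of convergence under control.

Less is known about the law of the particle system. Del Moral, Kohn and Patras [9] expand expectations and laws of finite blocks of particles in powers of $1/N$; see also [6]. Karjalainen, Lee, Singh and Vihola [10] give time-uniform $L^p$ bounds for the filtering marginals. Cardoso, Moulines and Olsson [5] prove bias and deviation bounds for a conditional smoother based on backward sampling. The genealogy of a fixed number of particles on the time scale $N$ is studied in [4, 11].

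Kuhlenschmidt and Singh [12] treat cSMC as a perturbation of standard SMC. They recover the linear scaling, and they prove a CLT for fixed $n$ in which the reference path leaves no trace. They conclude that the two algorithms have the same asymptotic distribution, and suggest using the cSMC particles to adapt proposals. Their two results concern different regimes. We ask how fast $N$ must grow with $n$ for the reference path to remain invisible.

### 1.1 Contributions

We assume the strong mixing condition (A) below. Except in Proposition 10, the test function $f$ changes by at most $1/n$ when one coordinate of the path is changed.

* **A non-asymptotic replacement for the CLT.** For every reference path, the normalised error is approximated by a Gaussian plus an independent compound Poisson variable. The characteristic functions differ by $O(\sqrt{n/N})$ on bounded intervals (Theorem 5). This yields an exact criterion for the CLT when $N/n\to\infty$ (Corollary 7).
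* **A quadratic lower bound.** Consider any model satisfying (A) and any time average whose asymptotic variance stays away from zero. There are reference paths for which the estimator is not asymptotically normal, under any normalisation, when $n\ll N=O(n^2)$ (Theorem 8). Under averaging conditions the limit law has a closed form (Corollary 9).
* **A matching upper bound.** If $N\gg n^2$, the normalised errors of cSMC and SMC are asymptotically the same for all uniformly bounded test functions (Proposition 10).
* **A repair.** Discarding the descendants of the reference path restores the CLT whenever $N\gg n$ (Corollary 11).

The descendants of the reference path behave like a critical branching process with immigration. They form a fraction of order $n/N$ of the particles, but most of them belong to a few large families, so their contribution does not concentrate. The exponential and gamma limit laws for such branching processes [3, 15] suggested the form of our approximation, although the proofs do not use them.

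Section 2 fixes the notation. Section 3 analyses one selection step and Section 4 the descendants of the reference path. Section 5 proves the main approximation by a telescopic decomposition. Section 6 derives its consequences for the CLT, and Section 7 discusses the results.

## 2 Definitions and notation

Let $\eta_0$ be a probability measure on a standard Borel space $\mathcal X$. Let $q_k(x'|x)$ be transition densities and $G_k$ potential functions. Define the path measures
$$\eta_k(dx_{0:k})\propto\eta_0(dx_0)\prod_{l=0}^{k-1}G_l(x_l)\,q_{l+1}(x_{l+1}|x_l)\,dx_{l+1}.$$
Throughout we assume the following.

**(A)** There is $\varepsilon\in(0,1]$ such that $q_k(x'|x)\ge\varepsilon q_k(x'|y)$ and $G_k(x)\ge\varepsilon G_k(y)>0$ for all $k,x,y,x'$.

We rescale the potentials so that $\eta_k(G_k)=1$. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. In Sections 2–5 they depend only on $\varepsilon$ and on a fixed number $\Theta\ge1$. The imaginary unit is $\mathrm i$.

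**Algorithm 1 (cSMC with reference path $\bar x_{0:n}$).**

* Set $X_k^0=\bar x_k$ for all $k$. Draw $X_0^1,\dots,X_0^N$ independently from $\eta_0$.
* For $k=0,\dots,n-1$, and independently for $i=1,\dots,N$:
  * draw $A_k^i\in\{0,\dots,N\}$, taking the value $j$ with probability proportional to $G_k(X_k^j)$;
  * draw $X_{k+1}^i\sim q_{k+1}(\cdot\,|X_k^{A_k^i})$.

The path of a particle is that of its parent with the new state appended, and particle $0$ has path $\bar x_{0:k}$. Let $\hat\eta_n^N$ be the empirical measure of the paths of particles $1,\dots,N$ at time $n$. Standard SMC is the same algorithm without particle $0$, and its empirical measure is $\eta_n^N$.

Fix $n\ge1$. Define $h_n=1$ and
$$h_k(x)=G_k(x)\int q_{k+1}(x'|x)h_{k+1}(x')\,dx'.$$
Then $\eta_k(h_k)=1$ and $\varepsilon^2\le h_k\le\varepsilon^{-2}$. Under $\eta_n$ the law of $X_{0:k}$ is $h_k\eta_k$, and $X$ is a Markov chain with kernels
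$$R_{k+1}(x,dx')=G_k(x)q_{k+1}(x'|x)h_{k+1}(x')\,dx'/h_k(x).$$
We let these kernels act on paths by appending the new state, and put $R_{l,k}=R_{l+1}\cdots R_k$. By (A), $R_k(x,\cdot)\ge\varepsilon^2R_k(y,\cdot)$. Hence, for a real function $g$ of $x_k$ with $|g|\le1$ and $\eta_n(g)=0$,
$$|R_{l,k}g|\le2(1-\varepsilon^2)^{k-l}.\tag{1}$$

Let $\mathcal L_n$ be the set of measurable $f:\mathcal X^{n+1}\to\mathbb R$ that change by at most $1/n$ when one coordinate is changed. It contains the time averages $n^{-1}\sum_{k=1}^ns_k(x_k)$ with $\operatorname{osc}(s_k)\le1$. For $f\in\mathcal L_n$, put
$$M_k=R_{k,n}f-\eta_n(f),\qquad M_{-1}=0.$$
This is a martingale under $\eta_n$, and $|M_k|\le2$. Two copies of the chain that differ at time $k$ can be coupled to meet with probability at least $\varepsilon^2$ at each step. They then differ in at most $\varepsilon^{-2}$ coordinates on average, so at every path
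$$|M_k-M_{k-1}|\le\varepsilon^{-2}/n.\tag{2}$$
By the Azuma–Hoeffding inequality,
$$\eta_n(M_k^2)\le C/n,\qquad\eta_n(M_k^4)\le C/n^2,\qquad R_{k,n}|M_n-M_k|\le C/\sqrt n.\tag{3}$$

The normalised error and its asymptotic variance are
$$W=\sqrt N\,\big(\hat\eta_n^N(f)-\eta_n(f)\big),\qquad\sigma_n^2=\sum_{k=0}^n\eta_n(h_kM_k^2)\le C.$$
This is the variance in the CLT of [12] and in the classical CLT for SMC [8], applied to the centred function $f-\eta_n(f)$. Finally, put
$$\bar h_k=h_k(\bar x_k),\qquad d_k=M_k(\bar x_{0:k}),\qquad\kappa_k=\eta_n(h_k),\qquad K_k=\frac12\sum_{l=k+1}^n\kappa_l,\qquad m_k=n-k.$$
Note that $cm_k\le K_k\le Cm_k$.

## 3 Perturbation of the selection step

Give particle $i\ge1$ at time $k$ a label $J$. This is the last time at which its ancestor is particle $0$, or $*$ if there is no such time. A particle with label $j\neq *$ has a path beginning with $\bar x_{0:j}$.

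Let $\xi_k^i$ be the labelled path of the particle, and let $\delta_k$ be the point mass at $\bar x_{0:k}$ with label $k$. The kernels $R_k$ leave labels unchanged. We write $1_*$ for the indicator of $\{J=*\}$, and $\mathcal F_k$ for the history of the algorithm up to time $k$. Define
$$\omega_k=\frac{\sum_{i=1}^Nh_k(X_k^i)\,\delta_{\xi_k^i}}{\sum_{i=1}^Nh_k(X_k^i)},\qquad p_k=\frac{\bar h_k}{\bar h_k+\sum_{i=1}^Nh_k(X_k^i)}\le\frac CN.$$
The path marginal of $\omega_n$ is $\hat\eta_n^N$. Given $\mathcal F_k$, the $\xi_{k+1}^i$ are i.i.d. Their common law, reweighted by $h_{k+1}$ and normalised, is
$$\nu_{k+1}=\big((1-p_k)\omega_k+p_k\delta_k\big)R_{k+1}.\tag{4}$$
At time $0$ the corresponding measure is $\nu_0=h_0\eta_0$, with label $*$. The weight $p_k$ is the analogue of the perturbation term $\gamma_{k+1,n}$ in [12].

Thus $\omega_k$ is a self-normalised importance sampling approximation of $\nu_k$, to which the next lemma applies.

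**Lemma 2.** *Let $\xi^1,\dots,\xi^N$ be i.i.d. with law $\mu$, and let $\varepsilon^2\le h\le\varepsilon^{-2}$. Put $\nu=h\mu/\mu(h)$ and $\omega=\sum_ih(\xi^i)\delta_{\xi^i}/\sum_ih(\xi^i)$.*

*(a) For bounded $\varphi$, $|\mathbb E\omega(\varphi)-\nu(\varphi)|\le C\nu(|\varphi|)/N$ and $\mathbb E|\omega(\varphi)-\nu(\varphi)|^2\le C\nu(|\varphi|^2)/N$.*

*(b) For $0\le\varphi,\varphi'\le1$, $\mathbb E[\omega(\varphi)\omega(\varphi')]\le(1+C/N)\,(\nu(\varphi)+C/N)\,\nu(\varphi')$.*

*(c) Let $\psi$ be complex with $|\psi|\le2\Theta/\sqrt N$. Put $u=N\nu(\psi)$ and $V=N\nu(|\psi|^2)$. Then*
$$\Big|\mathbb Ee^{N\omega(\psi)}-e^{u+\frac N2\nu(1/h)\nu(h\psi^2)}\Big|\le Ce^{\operatorname{Re}u}\Big((1+|u|)\,\nu(|\psi|)+\frac{V+1/N}{\sqrt N}\Big).$$

*Proof.* Rescale $h$ so that $\mu(h)=1$, and hence $\nu(1/h)=1$. Put $S=N^{-1}\sum_ih(\xi^i)\in[c,C]$.

Given at most two of the $\xi^i$, both $S-1$ and $(S-1)^2$ have conditional mean $O(1/N)$. So $S^{-1}$ and $S^{-2}$ have conditional mean $1+O(1/N)$. By exchangeability this gives the first bound in (a). It also gives (b), where the diagonal terms contribute at most $C\nu(\varphi\varphi')/N$. The second bound in (a) follows from
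$$\omega(\varphi)-\nu(\varphi)=\frac1{NS}\sum_ih(\xi^i)\big(\varphi(\xi^i)-\nu(\varphi)\big),$$
whose summands are independent and centred.

For (c), put $y_i=h(\xi^i)(\psi(\xi^i)-\nu(\psi))$, $D_0=\sum_iy_i$ and $D=N\omega(\psi)-u=D_0/S$. The $y_i$ are centred, with $|y_i|\le C/\sqrt N$ and $N\mathbb E|y_1|^2\le CV\le C$. Hence $|D_0|$ has uniformly bounded exponential moments of each order, and $\mathbb E|D_0|^4\le C(V+1/N)^2$. Moreover $\mathbb E(S-1)^4\le C/N^2$, and
$$|e^D-e^{D_0}-(D-D_0)|\le C|S-1|\,|D_0|^2e^{C|D_0|}.$$
By (a), $|\mathbb ED|\le C\nu(|\psi|)$. Hölder's inequality now gives
$$|\mathbb Ee^D-\mathbb Ee^{D_0}|\le C\nu(|\psi|)+C(V+1/N)/\sqrt N.$$
Taylor's formula gives $\mathbb Ee^{D_0}=(\mathbb Ee^{y_1})^N=\exp(\frac N2\mathbb Ey_1^2)+O(V/\sqrt N)$. Finally,
$$N\mathbb Ey_1^2=N\nu(h\psi^2)+O(|u|\,\nu(|\psi|)),$$
and both $N\mathbb Ey_1^2$ and $N\nu(h\psi^2)$ are bounded. Multiplying by $e^u$ proves (c). ∎

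## 4 Descendants of the reference path

In this section $n\le N$, so that $(1+C/N)^n$ is bounded.

**Lemma 3.** *Let $0\le k\le n$.*

*(a) For a bounded function $\varphi\ge0$ of the labelled path, both $\mathbb E\omega_k(\varphi)$ and $\mathbb E\nu_k(\varphi)$ are at most*
$$C\nu_0R_{0,k}\varphi+\frac CN\sum_{j<k}\delta_jR_{j,k}\varphi.$$

*(b) For a bounded function $\varphi$ of $x_{0:k}$,*
$$\|\omega_k(1_*\varphi)-\eta_n(\varphi)\|_2\le C\sqrt{n/N}\;\eta_n(|\varphi|^2)^{1/2}.$$

*(c) Let $g$ be as in (1). Let $a$ be a complex function of the label with $|a|\le1$ and $a(*)=0$. Then*
$$\|\omega_k(g)\|_2\le C/\sqrt N,\qquad\|\omega_k(a(J)g)\|_2\le C\sqrt n/N.$$

*Proof.* Part (a) follows by iterating (4) and Lemma 2(a).

For a bounded function $\varphi$ of the labelled path, put $\varphi_l=R_{l,k}\varphi$ and $\alpha_l^2=\mathbb E\nu_l(|\varphi_l|^2)$. By (4),
$$\omega_k(\varphi)-\nu_0(\varphi_0)=\sum_{l\le k}(\omega_l-\nu_l)(\varphi_l)+\sum_{l<k}p_l(\delta_l-\omega_l)(\varphi_l).$$
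Split each term of the first sum into its conditional mean and a martingale difference. By Lemma 2(a), their $L^2$ norms are at most $C\alpha_l/N$ and $C\alpha_l/\sqrt N$ respectively. Also $\|p_l\omega_l(\varphi_l)\|_2\le C\alpha_l/N$. The Cauchy–Schwarz inequality and $n\le N$ then give
$$\|\omega_k(\varphi)-\nu_0(\varphi_0)\|_2\le C\Big(\frac1N\sum_{l\le k}\alpha_l^2\Big)^{1/2}+\frac CN\sum_{l<k}|\delta_l(\varphi_l)|.$$

For the function $1_*\varphi$ in (b), the last sum vanishes, and $\alpha_l^2\le C\eta_n(|\varphi|^2)$ by (a) and Jensen's inequality. For (c), $|\varphi_l|$ decays geometrically in $k-l$ by (1). In the second case of (c), $\varphi_l$ also vanishes on $\{J=*\}$, and $\mathbb E\nu_l(J\ne*)\le Cn/N$ by (a). ∎

For $I\subset\{0,\dots,n-1\}$, put
$$Y_k(I)=N\omega_k(J\in I),\qquad Y_k=N\omega_k(J\neq*).$$
By (4), $N\nu_{k+1}(J\in I)\le Y_k(I)+C1_{k\in I}$. Choose a large enough constant $b$ and set $\tilde Y_k(I)=Y_k(I)+b|I\cap[k,n)|$. By Lemma 2(a) and (b), for any sets $I,I'$ the processes
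$$(1+b/N)^{-k}\,\tilde Y_k(I')\qquad\text{and}\qquad(1+b/N)^{-k}\,(Y_k(I)+bm_k)\,\tilde Y_k(I')$$
are nonnegative supermartingales. Since $Y_0=0$, it follows that
$$\|Y_k\|_2\le Cn,\tag{5}$$
and that every stopping time $\tau\le n$ satisfies
$$\mathbb E\tilde Y_\tau(I')\le C|I'|,\qquad\mathbb E\sum_{k=\tau}^{n-1}Y_k(I)Y_k(I')\le C\,\mathbb E\big[m_\tau(Y_\tau(I)+m_\tau)\tilde Y_\tau(I')\big].\tag{6}$$

Given purely imaginary numbers $z_0,\dots,z_{n-1}$, define
$$v_{j,k}=\frac{z_j}{1-z_jK_k},\qquad v_{*,k}=0.$$
Direct calculation gives
$$\operatorname{Re}v_{j,k}=-K_k|v_{j,k}|^2,\qquad v_{j,k}-v_{j,k+1}=\tfrac12\kappa_{k+1}v_{j,k}v_{j,k+1}.\tag{7}$$
For $k<n$, $|v_{j,k}|$ lies between constant multiples of $\min(|z_j|,1/m_k)$. Put
$$B_k=N\omega_k(|v_{J,k}|),\qquad H_k=K_kN\omega_k(|v_{J,k}|^2).$$

The next estimate is uniform in the $z_j$. This is what allows us to work on the scale $N^{-1/2}$ even when the effect of the reference path is much larger.

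**Lemma 4.** $\displaystyle\sum_{k=0}^{n-1}\mathbb E\big[B_k^2e^{-H_k}\big]\le Cn.$

*Proof.* For $r\in2^{\mathbb Z}$, let $I_r=\{j:r/2<|z_j|\le r\}$. Put $L_k=m_k^{-1}\sum_{r>1/m_k}Y_k(I_r)$. Then
$$B_k\le CL_k+C\sum_{r\le1/m_k}rY_k(I_r).$$
Also $H_k\ge cL_k$, and $H_k\ge cm_kr^2Y_k(I_r)$ for each $r\le1/m_k$. Hence
$$B_k^2e^{-H_k}\le C+C\sum_{r'\le r\le1/m_k}rr'\,Y_k(I_r)Y_k(I_{r'})\,e^{-cm_kr^2Y_k(I_r)}.$$

Fix $r'\le r$. For $\ell=1,2,\dots$, let $\tau_\ell$ be the first $k<n$ such that $m_kr\le1$ and $m_kr^2Y_k(I_r)\le\ell$. Set $\tau_\ell=n$ if there is no such $k$.

If $m_kr\le1$ and $m_kr^2Y_k(I_r)\in[\ell-1,\ell]$, then $k\ge\tau_\ell$. So the $(r,r')$ terms, summed over $k$, have expectation at most
$$\frac{r'}r\sum_{\ell\ge1}e^{-c(\ell-1)}\,\mathbb E\sum_{k=\tau_\ell}^{n-1}r^2Y_k(I_r)Y_k(I_{r'}).$$
At $\tau=\tau_\ell$ we have $r^2m_\tau(Y_\tau(I_r)+m_\tau)\le\ell+1$. By (6), the last expectation is therefore at most $C(\ell+1)|I_{r'}|$. Summing over $\ell$ leaves $C(r'/r)|I_{r'}|$. Summing over $r\ge r'$, and then over $r'$, gives $Cn$. ∎

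## 5 Telescopic decomposition

Put $t_k=K_kd_k/\sqrt N$ and
$$\Pi=\sum_{k=0}^{n-1}t_k\sum_{j=1}^{P_k}E_{k,j}.$$
Here $P_k$ is Poisson with mean $\bar h_k/K_k$, the $E_{k,j}$ are standard exponential, and all these variables are independent. Informally, $P_k$ counts the families that leave the reference path at time $k$ and survive, and $K_kE_{k,j}$ are their sizes.

If $Z$ is an independent standard normal variable, then $\sigma_nZ+\Pi$ has characteristic function
$$\chi(\theta)=\exp\Big(-\frac{\theta^2\sigma_n^2}2+\sum_{k=0}^{n-1}\frac{\mathrm i\theta\,\bar h_kd_k}{\sqrt N-\mathrm i\theta K_kd_k}\Big).\tag{8}$$

**Theorem 5.** *Assume (A). There is $C=C(\varepsilon,\Theta)$ such that, for all $n,N\ge1$, all $f\in\mathcal L_n$ and all reference paths,*
$$\sup_{|\theta|\le\Theta}\big|\mathbb Ee^{\mathrm i\theta W}-\chi(\theta)\big|\le C\sqrt{n/N}.$$

*Proof.* We may assume $n\le N$. Define
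$$W'=\sqrt N\,\omega_n\big(1_*M_n+1_{J\ne*}d_J\big).$$
By Lemma 3(a) and (3),
$$\mathbb E|W-W'|\le\frac C{\sqrt N}\sum_{j<n}\delta_jR_{j,n}|M_n-d_j|\le C\sqrt{n/N}.$$
It therefore suffices to prove
$$\big|\mathbb Ee^{\mathrm i\theta W'}-\chi(\theta)\big|\le C\sqrt{n/N}.\tag{9}$$
We prove (9) for arbitrary numbers $d_0,\dots,d_{n-1}\in[-2,2]$ in the definitions of $W'$ and $\chi$.

*The decomposition.* Take $z_j=\mathrm i\theta d_j/\sqrt N$ and define
$$\psi_k=\frac{\mathrm i\theta}{\sqrt N}1_*M_k+v_{J,k},\qquad U_k=N\omega_k(\psi_k),$$
$$c_k=\sum_{j=k}^{n-1}\bar h_jv_{j,j}-\frac{\theta^2}2\sum_{l=k+1}^n\eta_n(h_lM_l^2).$$
Then $|\psi_k|\le2\Theta/\sqrt N$, $\operatorname{Re}U_k=-H_k\le0$ and $\operatorname{Re}c_k\le0$. At the final time, $U_n+c_n=\mathrm i\theta W'$.

At time $0$ we have $\nu_0(\psi_0)=0$ and $\nu_0(1/h_0)=1$, so Lemma 2(c) gives $\mathbb Ee^{U_0+c_0}=\chi(\theta)+O(N^{-1/2})$. It remains to show that
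$$\sum_{k=0}^{n-1}\mathbb E\Big|\mathbb E\big[e^{U_{k+1}+c_{k+1}}\,\big|\,\mathcal F_k\big]-e^{U_k+c_k}\Big|\le C\sqrt{n/N}.\tag{10}$$

Put $w_k=\min(N^{-1/2},1/m_k)$. Both $|v_{j,k}|$ and $|v_{j,k+1}|$ are at most $Cw_k$, and
$$\sum_{k<n}w_k\le C\sqrt n,\qquad\sum_{k<n}w_k^2\le\frac C{\sqrt N},\qquad\sum_{k<n}w_k^3\le\frac CN.\tag{11}$$
We apply Lemma 2(c) conditionally on $\mathcal F_k$, with $\nu=\nu_{k+1}$, $h=h_{k+1}$ and $\psi=\psi_{k+1}$. Write $u_k$ and $V_k$ for the resulting $u$ and $V$.

*The linear term.* By the martingale property and (7),
$$R_{k+1}\psi_{k+1}=\psi_k-\tfrac12\kappa_{k+1}v_{J,k+1}^2+O(w_k^3)1_{J\ne*}.$$
Also $Np_k=\bar h_k\omega_k(1/h_k)+O(1/N)$ and $v_{k,k+1}=v_{k,k}+O(w_k^2)$. So (4) gives
$$u_k=U_k+\bar h_kv_{k,k}-\tfrac12\kappa_{k+1}N\omega_k(v_{J,k+1}^2)+O\Big(\frac{1+|U_k|}N+\mathcal E_k\Big),\tag{12}$$
where
$$\mathcal E_k=Y_kw_k^3+w_k^2+w_k|\omega_k(1/h_k)-1|.$$

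*The quadratic term.* Replacing $\nu_{k+1}$ by $\omega_kR_{k+1}$ changes each of $\nu(1/h)$, $N\nu(h\psi^2)$ and $V_k$ by $O(1/N)$. Note that $R_{k+1}(1/h_{k+1})=G_k/h_k$. Put
$$\phi_k=R_{k+1}(h_{k+1}M_{k+1}^2),\qquad g_k=R_{k+1}h_{k+1}-\kappa_{k+1}.$$
Then
$$N\nu(1/h)\,\nu(h\psi^2)=-\theta^2\eta_n(h_{k+1}M_{k+1}^2)+\kappa_{k+1}N\omega_k(v_{J,k+1}^2)+O(\mathcal E_k'),\tag{13}$$
where
$$\mathcal E_k'=\frac1N+V_k|\omega_k(G_k/h_k)-1|+|\omega_k(1_*\phi_k)-\eta_n(\phi_k)|+N|\omega_k(v_{J,k+1}^2g_k)|.$$

*The local error.* Add (12), half of (13), and $c_{k+1}$. The terms containing $\kappa_{k+1}$ cancel, and the sum equals $U_k+c_k$ up to the stated errors. These errors, and $|u_k-U_k|$, are bounded by a deterministic constant, because $Y_k\le N$, $w_k\le N^{-1/2}$ and $|U_k|\le C\sqrt N$. By Lemma 2(c), the $k$th term of (10) is therefore at most a constant times
$$\mathbb E\Big[\mathcal E_k+\mathcal E_k'+\frac{V_k}{\sqrt N}\Big]+\mathbb E\Big[e^{-H_k}(1+|U_k|)\Big(\frac1N+\nu_{k+1}(|\psi_{k+1}|)\Big)\Big].\tag{14}$$

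*Summing the first part of (14).* We have
$$V_k\le C\big(\omega_k(1_*\phi_k)+Y_kw_k^2+1/N\big).$$
By (3), $\eta_n(\phi_k^2)\le C/n^2$. So Lemma 3(b) and (5) give $\|V_k\|_2\le C(1/n+nw_k^2)$.

The functions $1/h_k-1$, $G_k/h_k-1$ and $g_k$ depend only on $x_k$. They are bounded and have mean zero under $\eta_n$, so Lemma 3(c) applies to them. The first expectation in (14) is thus at most
$$C\Big(nw_k^3+w_k^2+\frac{w_k}{\sqrt N}+\frac1N+\frac{1/n+nw_k^2}{\sqrt N}+\frac1{\sqrt{nN}}+\sqrt n\,w_k^2\Big).$$
By (11) and $n\le N$, the sum over $k$ is at most $C\sqrt{n/N}$.

*Summing the second part of (14).* Put $T_k=1+\sqrt N|\omega_k(1_*M_k)|+B_k$, so that $1+|U_k|\le CT_k$. The middle term of $T_k$ is bounded in $L^2$, by Lemma 3(b) and (3). Lemma 4 therefore gives
$$\sum_{k<n}\mathbb E[T_k^2e^{-H_k}]\le Cn.$$
By (4) and (7),
$$\nu_{k+1}(|\psi_{k+1}|)\le CN^{-1/2}\nu_{k+1}(1_*|M_{k+1}|)+CT_k/N.$$
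By Lemma 3(a) and (3), $\sum_{k<n}\mathbb E\nu_{k+1}(1_*M_{k+1}^2)\le C$. The Cauchy–Schwarz inequality now bounds the sum of the second expectations in (14) by $C\sqrt{n/N}+Cn/N$. This proves (10). ∎

**Remark 6.** (a) The proof of (9) also applies to standard SMC, with $p_k=0$ and $d_k=0$. The characteristic function of $\sqrt N(\eta_n^N-\eta_n)(f)$ is then within $C\sqrt{n/N}$ of $e^{-\theta^2\sigma_n^2/2}$ for $|\theta|\le\Theta$.

(b) To treat the measure $\pi_n\propto G_n\eta_n$, start the recursion from $h_n=G_n$ and replace $\eta_n$ by $\pi_n$ as the target. Then $\omega_n$ is the weighted empirical measure, and the proof is unchanged. Including the reference path in the final weighting changes $W$ by $O(N^{-1/2})$.

## 6 Central limit theorem

Limits in this section are taken along sequences in which $n$, $N$, the model, $f\in\mathcal L_n$ and $\bar x_{0:n}$ may all vary, with $\varepsilon$ fixed. We say that *the CLT holds* if
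$$\mathbb Ee^{\mathrm i\theta W}-e^{-\theta^2\sigma_n^2/2}\to0\quad\text{for every }\theta.$$
When $\sigma_n\to\sigma$, this means that $W\overset d\to\mathcal N(0,\sigma^2)$.

**Corollary 7.** *Assume (A) and $N/n\to\infty$. The CLT holds if and only if*
$$\alpha:=\sum_{k<n}\frac{\bar h_k}{K_k}\frac{t_k^2}{1+t_k^2}\to0\qquad\text{and}\qquad\gamma:=\sum_{k<n}\frac{\bar h_k}{K_k}\frac{t_k}{1+t_k^2}\to0.$$
*It holds whenever $n\max_k|d_k|/\sqrt N\to0$. In particular, it holds for all reference paths if $N/n^2\to\infty$. If $\bar x_{0:n}$ is drawn from $\eta_n$, it holds conditionally on $\bar x_{0:n}$, in probability.*

*Proof.* The sum in (8) equals
$$\ell(\theta)=\sum_{k<n}\frac{\bar h_k}{K_k}\,\frac{\mathrm i\theta t_k-\theta^2t_k^2}{1+\theta^2t_k^2}.$$
Since $\sigma_n$ is bounded, Theorem 5 shows that the CLT holds exactly when $e^{\ell(\theta)}\to1$ for all $\theta$. Now $\operatorname{Re}\ell(1)=-\alpha$ and $|\ell(\theta)-\mathrm i\theta\gamma|\le C_\theta\alpha$. Also, $e^{\mathrm i\theta\gamma}\to1$ for all $\theta$ only if $\gamma\to0$. This proves the criterion.

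For the remaining claims, (8) gives $|\ell(\theta)|\le C|\theta|\,n\max_k|d_k|/\sqrt N$. We always have $|d_k|\le2$. If $\bar x_{0:n}\sim\eta_n$, Doob's inequality and (3) give $\max_k|d_k|=O_P(n^{-1/2})$. ∎

We now show that the quadratic requirement cannot be lowered.

**Theorem 8.** *Assume (A), $n\to\infty$ and $N/n\to\infty$. Suppose that*
$$\liminf|f(\bar x_{0:n})-\eta_n(f)|>0.\tag{15}$$

*(a) The CLT holds if and only if $N/n^2\to\infty$.*

*(b) If $N=O(n^2)$, there are no deterministic sequences $a_n,b_n$ such that $a_n\hat\eta_n^N(f)+b_n\overset d\to\mathcal N(0,1)$.*

*Moreover, if $f=n^{-1}\sum_{k=1}^ns_k(x_k)$ with $\operatorname{osc}(s_k)\le1$ and $\liminf\sigma_n^2>0$, then reference paths satisfying (15) exist.*

*Proof.* Suppose $N=O(n^2)$. Put $\tilde W=(\sqrt N/n)W$ and $\tilde Q=(\sqrt N/n)(\sigma_nZ+\Pi)$. Since $\sqrt N/n$ is bounded, Theorem 5 shows that the difference of their characteristic functions tends to zero.

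The $j$th cumulant of $(\sqrt N/n)\Pi$ is
$$j!\sum_{k<n}\bar h_kK_k^{j-1}d_k^j/n^j,$$
which is bounded for each $j$. So every moment of $\tilde Q$ is bounded.

We have $d_n=f(\bar x_{0:n})-\eta_n(f)$. By (2) and (15), there is $c_*\in(0,1/2)$ such that, for large $n$, $|d_k|\ge c_*$ whenever $m_k\le2c_*n$. The indices with $c_*n\le m_k\le2c_*n$ then keep the fourth cumulant of $\tilde Q$ bounded away from zero.

Hence $\tilde W$ is tight, and each of its subsequential limits has a positive fourth cumulant. Such a limit is neither normal nor degenerate. The convergence of types theorem gives (b).

If the CLT held along a subsequence with $N=O(n^2)$, then $\tilde W$ would have a normal or degenerate subsequential limit. This is impossible, and together with Corollary 7 it proves (a).

For the last claim, put $\tilde s_k=s_k-\eta_n(s_k)$. By (1), for $j\le k$,
$$|\eta_n(\tilde s_j\tilde s_k)|\le2(1-\varepsilon^2)^{k-j}\eta_n(|\tilde s_j|).$$
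Since $\eta_n(M_k^2)\le\operatorname{Var}_{\eta_n}(f)$, it follows that
$$\sigma_n^2\le Cn\operatorname{Var}_{\eta_n}(f)\le\frac Cn\sum_{k=1}^n\eta_n(|\tilde s_k|).$$
The positive part of $\tilde s_k$ has mean $\frac12\eta_n(|\tilde s_k|)$, so we can choose $\bar x_k$ with $\tilde s_k(\bar x_k)\ge\frac12\eta_n(|\tilde s_k|)$. Then $f(\bar x_{0:n})-\eta_n(f)\ge c\sigma_n^2$. ∎

When the deviation of the reference path accumulates at a constant rate, the limit has a closed form.

**Corollary 9.** *Assume (A), $n\to\infty$ and $N/n\to\infty$. Suppose that there are constants $\beta,\kappa$ and numbers $\Delta_n\ne0$ such that, for all $t\in[0,1]$,*
$$\frac1n\sum_{k\le tn}\bar h_k\to\beta t,\qquad\frac1n\sum_{k\le tn}\kappa_k\to\kappa t,\qquad\max_{k\le n}\Big|\frac{d_k}{\Delta_n}-\frac kn\Big|\to0.$$
*Put $\rho_n=n\Delta_n/\sqrt N$. Let $\Xi\ge0$ be independent of $Z$, with*
$$\mathbb Ee^{-\lambda\Xi}=\exp\Big(-\frac{4\beta}\kappa\sqrt{\frac\lambda{\lambda+4}}\;\operatorname{arsinh}\frac{\sqrt\lambda}2\Big),\qquad\lambda\ge0.$$

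*(a) If $\rho_n\to\rho\in\mathbb R$ and $\sigma_n\to\sigma$, then $W\overset d\to\sigma Z+\frac12\rho\kappa\,\Xi$.*

*(b) If $|\rho_n|\to\infty$, then $W/\rho_n\overset d\to\frac12\kappa\,\Xi$.*

*Proof.* Uniformly in $k$, $K_k/n-\frac12\kappa(1-k/n)\to0$. In case (a), put $\lambda=-\mathrm i\theta\rho\kappa/2$. Then
$$\ell(\theta)\to\beta\int_0^1\frac{\mathrm i\theta\rho t\,dt}{1+\lambda t(1-t)}=-\frac\beta\kappa\int_0^1\frac{\lambda\,dt}{1+\lambda t(1-t)},$$
by the symmetry $t\leftrightarrow1-t$. For $\operatorname{Re}\lambda\ge0$, the right side is a mixture of log-Laplace transforms of nonnegative compound Poisson variables, so it is the log-Laplace transform of a nonnegative variable. For real $\lambda$, the last integral equals $4\sqrt{\lambda/(\lambda+4)}\operatorname{arsinh}(\sqrt\lambda/2)$. Theorem 5 gives (a).

For (b), apply Theorem 5 at $\theta/\rho_n$. The Gaussian factor tends to one, and the same calculation applies with $\rho=1$. ∎

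For example, let the $X_k$ be independent fair bits, with $G_k=1$, $f=n^{-1}\sum_{k=1}^nx_k$ and $\bar x_k=1$. Then $\beta=\kappa=1$, $\Delta_n=1/2$ and $\sigma^2=1/8$. As $n\to\infty$,
$$\begin{aligned}
\sqrt N\big(\hat\eta_n^N(f)-\tfrac12\big)&\overset d\to Z/\sqrt8&&\text{if }N\gg n^2,\\
\sqrt N\big(\hat\eta_n^N(f)-\tfrac12\big)&\overset d\to Z/\sqrt8+\Xi/4&&\text{if }N=n^2,\\
(N/n)\big(\hat\eta_n^N(f)-\tfrac12\big)&\overset d\to\Xi/4&&\text{if }n\ll N\ll n^2.
\end{aligned}$$
By Remark 6(a), standard SMC has the first limit in all three cases.

Above the quadratic scale, no regularity of $f$ is needed. The next proof bounds a divergence between product measures, an approach used for particle filters in [10].

**Proposition 10.** *Assume (A). For all $n,N\ge1$ and every reference path, cSMC and SMC can be coupled so that*
$$\mathbb E\Big[1\wedge\sup_{\|f\|_\infty\le1}\sqrt N\,\big|\hat\eta_n^N(f)-\eta_n^N(f)\big|\Big]\le\frac{Cn}{\sqrt N}.$$

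*Proof.* We may assume $n\le N$. Given the positions at time $k$, SMC draws the next positions independently from a mixture $\Lambda$ of transition densities. Given the same positions, cSMC draws them from $(1-p)\Lambda+p\,q_{k+1}(\cdot|\bar x_k)$, with $p\le1/(\varepsilon N)$.

By (A), $q_{k+1}(\cdot|\bar x_k)\le\Lambda/\varepsilon$. So the chi-square divergence, and hence the relative entropy, of the second law from $\Lambda$ is at most $\varepsilon^{-3}N^{-2}$. By the chain rule and Pinsker's inequality, we can make the positions of particles $1,\dots,N$ agree at all times, outside an event of probability at most $C\sqrt{n/N}$.

Given the positions, the ancestor indices in either algorithm are independent. The index $A_k^i$ takes the value $j$ with probability proportional to $G_k(X_k^j)q_{k+1}(X_{k+1}^i|X_k^j)$. When the positions agree, we can thus couple each cSMC index to equal either the SMC index or $0$.

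Particles with label $*$ then have the same path in both systems. So the supremum is at most $2Y_n/\sqrt N$, and (5) completes the proof. ∎

Finally, the obstruction in Theorem 8 can be removed by storing one bit per particle.

**Corollary 11.** *Assume (A) and $N/n\to\infty$. Let $\tilde\eta_n^N$ be the empirical measure of the particles with label $*$, defined arbitrarily if there are none. For $f\in\mathcal L_n$ and any reference paths, the CLT holds with $\tilde\eta_n^N$ in place of $\hat\eta_n^N$.*

*Proof.* Apply (9) with $d_k=0$ for all $k$. Then
$$W'=(1-Y_n/N)\,\sqrt N\,(\tilde\eta_n^N-\eta_n)(f)$$
satisfies the CLT, and $Y_n/N\to0$ in probability by (5). ∎

## 7 Discussion

Under (A), the stability of the cSMC kernel and the agreement of cSMC with SMC have different costs. A linear number of particles gives the first [2, 12, 13]. Among sequences with $N\gg n$, the second holds on the scale $N^{-1/2}$, for all reference paths and uniformly bounded test functions, exactly when $N\gg n^2$. This follows from Proposition 10, Theorem 8 and Remark 6(a).

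The $O(n/N)$ bias bounds of [9, 12] already suggest $n^2$ as a sufficient scale. Theorem 8 shows that it is necessary, and that no deterministic bias correction can lower it. The Gaussian term itself reflects path degeneracy: its variance is of order $n^2/N$ for the sum $nf$, the quadratic growth studied by Poyiadjis, Doucet and Singh [14].

The lower bound concerns atypical reference paths, such as an arbitrary initial path or one produced under a different parameter value. Corollary 9 shows that a uniformly accumulating discrepancy $\Delta_n$ becomes visible at $N\asymp n^2\Delta_n^2$. At equilibrium there is no such effect when $N\gg n$, and none of our results is a lower bound on the mixing time of particle Gibbs. Adaptive schemes of the kind suggested in [12] can use the estimator of Corollary 11.

The range $N\gg n$ of our approximation cannot be enlarged. Suppose that $n\to\infty$, $N=O(n)$ and (15) holds. Then $\tilde W$ in the proof of Theorem 8 is uniformly bounded. The subsequential limits of $\tilde Q$ are nondegenerate and infinitely divisible, and hence unbounded. So the left side in Theorem 5 does not tend to zero. We have not identified the limit law in this regime.

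Assumption (A) is stronger than the boundedness of the potentials required for fixed $n$ in [12]. We have also treated only multinomial resampling without backward sampling. It would be useful to know how the threshold changes when either restriction is removed.
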